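# Superpolynomial Approximation Rates for Variational Inference with Mixtures of Isotropic Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of $N$ isotropic Gaussians with uniform weights form an inexpensive variational family for multimodal targets. Petit-Talamon, Lambert and Korba bounded its approximation error, in reverse Kullback–Leibler (KL) divergence, by $O(\log N/N)$ for location-scale mixtures of Gaussians. We prove that the error decays faster than every power of $N$ whenever the mixing measure has compact support. More generally, this holds for variances in a compact interval under a sharp tail condition on the means. We also study the worst case over bounded means and variances in $[1,\kappa]$. The rate is $N^{-\kappa/(\kappa-1)+o(1)}$ for $\kappa\ge2$, and its exponent is of order $(\kappa-1)^{-1/2}$ for $1<\kappa\le2$. Full covariance matrices do not improve these worst-case rates. For a finite Gaussian mixture target, the error is stretched-exponentially small if all its components are isotropic, and polynomial otherwise.

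## 1 Introduction

A Bayesian posterior $\pi$ on $\mathbb R^d$ can rarely be integrated or sampled exactly. Variational inference (VI) replaces it by the closest member of a tractable family, usually in reverse KL divergence. However well this minimization is carried out, its accuracy is limited by the distance from $\pi$ to the family.

Petit-Talamon, Lambert and Korba [2025] developed VI for the family

$$\mathcal C^N=\Big\{\frac1N\sum_{j=1}^N\mathcal N(m_j,\epsilon_jI_d):\ m_j\in\mathbb R^d,\ \epsilon_j>0\Big\}.$$

Its approximation error is $D_N(\pi)=\inf_{\rho\in\mathcal C^N}\mathrm{KL}(\rho|\pi)$. Write $k_\theta$ for the density of $\mathcal N(m,\epsilon I_d)$, where $\theta=(m,\epsilon)$, and put $\pi_p=\int k_\theta\,dp(\theta)$. Their theorem (Appendix D therein) extends a result of Huix et al. [2024] and states that, for $\pi=\pi_{p^*}$,

$$D_N(\pi)\le C_\pi^2\,\frac{\log N+1}{N},\qquad C_\pi^2=\int\frac{\int k_\theta(x)^2\,dp^*(\theta)}{\pi(x)}\,dx. \tag{1}$$

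A known argument removes the logarithm. If the components of $\rho$ are drawn independently from $p^*$, the variance computation of Goldfeld et al. [2020, Lemma 1] gives

$$D_N(\pi)\le\mathbb E\,\chi^2(\rho|\pi)=(C_\pi^2-1)/N. \tag{2}$$

With free weights, moment matching gives much faster rates [Ma et al., 2024]. Uniform weights appear to rule this out, since rounding a weight to a multiple of $1/N$ already creates a polynomial error. We show that free variances can absorb this error. A Gaussian is itself a mixture of narrower Gaussians, and this leaves enough room to match many moments exactly with equal weights.

Our contributions are the following.

- **Fixed targets.** For every compactly supported $p^*$, and for a sharp class of unbounded ones, $D_N(\pi)=O(N^{-A})$ for all $A$. We give an explicit rate and targets that attain it.
- **Worst-case rates.** For bounded means and variance ratio $\kappa$, we find the optimal exponent exactly when $\kappa\ge2$, and up to universal constants when $\kappa<2$.
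- **Isotropic versus full covariances.** Petit-Talamon et al. [2025] ask how the approximation errors of these two families compare. We show that the worst-case rates above are the same for both, and we characterize the finite Gaussian mixtures on which isotropic components are limited to a polynomial rate.

These results do not cover every target with $C_\pi<\infty$. Some restriction is necessary: we show that no bound of the form $F(C_\pi,d)N^{-1-c}$ with $c>0$ holds.

Section 2 collects the tools. Section 3 treats fixed targets, and Section 4 treats worst-case rates and full covariances. Section 5 reviews earlier work. All proofs are in the appendices.

**Notation.** We write $L=\log N$, $\gamma=\mathcal N(0,I_d)$, and $\bar\Phi$ for the upper tail function of $\mathcal N(0,1)$. The closed centered ball of radius $r$ is $B_r$. Distributions are identified with their densities. The error $D_N^{\rm full}\le D_N$ is defined like $D_N$, with uniform weights but arbitrary positive definite covariances. Positive constants $c,C$ may change from line to line and never depend on $N$.

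## 2 Preliminaries (polynomials and quadrature)

This section states the classical results used in the proofs.

### 2.1 Gaussian smoothing and polynomial inequalities

For $\sigma\in[0,1]$, the Ornstein–Uhlenbeck operator is

$$U_\sigma f(\xi)=\int f\big(\sigma\xi+\sqrt{1-\sigma^2}\,y\big)\,d\gamma(y).$$

It is self-adjoint on $L^2(\gamma)$ and multiplies the Hermite component of degree $j$ by $\sigma^j$. For polynomials $f$, it satisfies $\sigma\partial_\sigma U_\sigma f=-\mathcal LU_\sigma f$, where $\mathcal L=\Delta-\xi\cdot\nabla$.

Let $g$ be a real polynomial of degree at most $n$. Markov's inequality, extended to balls by Kellogg [1928], states that

$$\max_{B_r}|\nabla g|\le\frac{n^2}{r}\max_{B_r}|g|. \tag{3}$$

In one variable, the extremal property of the Chebyshev polynomial $T_n$ gives, for $y\ge0$,

$$|g(1+y)|\le T_n(1+y)\max_{[-1,1]}|g|\le e^{n\sqrt{2y}}\max_{[-1,1]}|g|. \tag{4}$$

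### 2.2 Quadrature with uniform weights

**Proposition 2.1** (Kane [2015, Theorem 4]). *Let $p$ be a Borel probability measure on a path-connected space $X$. Let $\mathcal H$ be a finite-dimensional space of bounded continuous functions on $X$ that contains the constants. Suppose that $\sup_Xh\le A\int h\,dp$ for every nonnegative $h\in\mathcal H$. Then for every integer $N\ge A\dim\mathcal H$ there are $\theta_1,\dots,\theta_N\in X$ such that*

$$\frac1N\sum_{j=1}^Nh(\theta_j)=\int h\,dp\qquad\text{for all }h\in\mathcal H.$$

Kane's condition is $N>(\dim V-1)(K_V+1)$, where $V\subset\mathcal H$ is the mean-zero subspace and $K_V=\sup_{f\in V\setminus\{0\}}\sup f/|\inf f|$. Taking $h=f-\inf f$ shows that $K_V+1\le A$, which gives the form above.

## 3 Approximation error for a fixed target

We keep the mixture representation of (1) and restrict the range of the variances.

**Assumption 3.1.** We have $\pi=\pi_{p^*}$ for a probability measure $p^*$ on $\mathbb R^d\times[a,b]$, where $0<a\le b<\infty$.

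**Theorem 3.2.** *Under Assumption 3.1, consider the following properties:*

*(i) $\int e^{\lambda|m|^2}dp^*<\infty$ for every $\lambda>0$;*

*(ii) $D_N(\pi)=O(N^{-A})$ for every $A>0$.*

*Then (i) implies (ii). If the means lie $p^*$-almost surely in an affine hyperplane, then (i) and (ii) are equivalent.*

The two implications are proved in Appendices A.2 and C.2. No regularity of $p^*$ is needed, and its atoms may have arbitrary weights. The converse shows that (i) is sharp: any law of the means that violates it becomes a counterexample to (ii) once $\mathbb R^d$ is embedded in $\mathbb R^{d+1}$.

The first implication comes from an explicit bound. For $p^*$ with compact support $S$, define

$$\tau_N=\inf\Big\{\tau>0:\ p^*\Big\{(m',\epsilon'):\epsilon-\epsilon'+\frac{4|m-m'|^2}{\log N}\le\tau\Big\}\ge N^{-1/4}\ \text{ for all }(m,\epsilon)\in S\Big\}.$$

This quantity is small when every component has enough neighbors that are almost as wide as itself, or wider.

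**Theorem 3.3.** *There is $N_0=N_0(d,b/a)$ with the following property. If $N\ge N_0$, Assumption 3.1 holds, and $|m|^2\le\frac a8\log N$ on $S$, then*

$$D_N(\pi)\le N\exp\Big(-\frac{a}{100\,b}\min\Big\{\sqrt{\frac a{\tau_N}}\,\log N,\ N^{1/(20d+33)}\Big\}\Big),$$

*with the convention $1/0=\infty$.*

The proof is in Appendix A.1. It attaches a paraboloid of narrower Gaussians to each point of $S$. The Gaussian expectation of a polynomial solves the heat equation in $(m,\epsilon)$, and a Harnack inequality on these paraboloids supplies the hypothesis of Proposition 2.1.

For example, suppose every ball of radius $r\le1$ centered in $S$ has mass at least $cr^s$, for some $s>0$. Then $\tau_N=O(N^{-1/(4s)})$, so $D_N(\pi)\le\exp(-N^{c})$ for large $N$. Without such regularity the rate can be much slower, and Theorem 3.3 captures it correctly on the following scale of examples.

**Proposition 3.4.** *Let $\alpha>0$, and let $p^*$ be the law of $(0,\,2-(1+E)^{-2\alpha})$ with $E$ standard exponential. For large $N$,*

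$$e^{-C(\log N)^{1+\alpha}}\le D_N^{\rm full}(\pi)\le D_N(\pi)\le e^{-c(\log N)^{1+\alpha}}.$$

See Appendix B.4 for the proof.

## 4 Worst-case rates and full covariances

### 4.1 Bounded means and variances

We now seek bounds that are uniform in the target. By scaling, we may take the smallest variance to be one. For $R\ge0$ and $\kappa\ge1$, let

$$\mathcal E_N=\sup\big\{D_N(\pi_p):\ p(B_R\times[1,\kappa])=1\big\}.$$

**Theorem 4.1.** *Fix $d\ge1$ and $(R,\kappa)\ne(0,1)$.*

*(a) If $\kappa\ge2$, then $\mathcal E_N=N^{-\kappa/(\kappa-1)+o(1)}$.*

*(b) If $1\le\kappa\le2$, then $\mathcal E_N\le N^{-2+o(1)}$. Moreover, there are universal constants $c,C$ such that, for $N\ge N_0(d,R,\kappa)$,*

$$\frac{c\log N}{\sqrt{\kappa-1+R^2/\log N}}\le\log\frac1{\mathcal E_N}\le\frac{C\log N}{\sqrt{\kappa-1+R^2/\log N}}.$$

*Both statements remain true with $D_N^{\rm full}$ in place of $D_N$.*

The proof is in Appendix B. The optimal exponent exceeds the exponent $1$ of (1) and (2) for every finite $\kappa$. At the endpoint $\kappa=1$, part (b) gives $\mathcal E_N=\exp(-\Theta((\log N)^{3/2}/R))$.

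The lower bounds use targets with two components. These satisfy $C_\pi^2\le2$, because $\sum_iw_ik_{\theta_i}^2/\pi\le\sum_ik_{\theta_i}$. Taking $\kappa$ large therefore rules out every bound $F(C_\pi,d)N^{-1-c}$.

### 4.2 Finite Gaussian mixture targets

Full covariances do help when the target has anisotropic components.

**Theorem 4.2.** *Let $\pi=\sum_iw_i\mathcal N(m_i,\Sigma_i)$ be a finite mixture with $w_i>0$ and $\Sigma_i\succ0$. There are $c,C$ depending on $\pi$ such that, for large $N$:*

*(a) $D_N^{\rm full}(\pi)\le\exp(-cN^{1/(3d+4)})$.*

*(b) If every $\Sigma_i$ is a multiple of $I_d$, then $D_N(\pi)\le\exp(-cN^{1/(3d+4)})$.*

*(c) Otherwise, $N^{-C}\le D_N(\pi)\le C/N$.*

The proof is in Appendix C.1. The obstruction in (c) is that the expectation of a harmonic exponential under an isotropic Gaussian does not depend on its variance.

## 5 Related Work

Li and Barron [1999] obtained a $1/N$ rate for mixtures in forward KL by a greedy construction. Huix et al. [2024] adapted it to reverse KL with uniform weights and a fixed variance, and Petit-Talamon et al. [2025] allowed the variances to vary. Goldfeld et al. [2020] analyzed independent sampling of the means, which leads to (2).

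Moment matching with free weights is a standard tool [Ghosal and van der Vaart, 2001; Zhang, 2009], and Appendix B.1 combines its local version with rounding. Ma et al. [2024] determined the optimal free-weight rates for univariate location mixtures, namely $\exp(-\Theta(N\log N))$ for a fixed compact support. Comparing this with Theorem 4.1(b) quantifies the cost of uniform weights. The Hermite argument in Lemma A.2 follows the approach of Wu and Yang [2020] and Ma et al. [2024].

General existence results for equal-weight quadrature go back to Seymour and Zaslavsky [1984], and we rely on the quantitative theorem of Kane [2015]. The closest use of it known to us is by Diakonikolas et al. [2025]. They show that a uniform law on $N$ points can match $\Theta(\log N)$ moments of a Gaussian, and use this to build uniform mixtures with a common covariance. Our construction matches more moments because its nodes also move in the variance coordinate.

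The non-uniqueness of location-scale representations, which we exploit, is studied as an identifiability question by Nguyen and Nguyen [2026]. Lemma A.1 is modeled on the parabolic Harnack inequality [Moser, 1964]. It needs no waiting time, at the price of a constant that is polynomial in the degree. Lemma B.2 is an argument of Phragmén–Lindelöf type.

## 6 Conclusion

Uniformly weighted isotropic mixtures converge faster than any power of $N$ on every compactly supported isotropic location-scale mixture. Their worst-case rate is governed by the ratio of the extreme variances. The exact exponent for $1<\kappa<2$ remains open, and we have not optimized the powers of $N$ in Theorems 3.3 and 4.2. The thresholds on $N$ depend on the dimension. The results concern the best approximation in the family, and do not show that a descent algorithm finds it.

## A Upper bounds by exact moment matching

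### A.1 Proof of Theorem 3.3

The statement is invariant under dilations, so take $b=1$. We use Lemmas A.1 and A.2, which are proved in Appendix A.3.

**Paraboloids.** We allow full covariances in this step, for later use. Fix an integer $n\ge1$ and $\ell\ge2\sqrt d$. Let $\mathcal H_n$ be the space of functions

$$h(m,\Sigma)=\int f\,d\mathcal N(m,\Sigma),\qquad f\text{ a polynomial of degree at most }n.$$

It contains the constants, and $\dim\mathcal H_n\le(2n)^d$. For $\theta=(m,\Sigma)$ with $\Sigma\succeq aI_d$, put $\Lambda=\Sigma-\frac a2I_d$ and

$$P(\theta)=\big\{(m+\sigma\Lambda^{1/2}\xi,\ \Sigma-\sigma^2\Lambda):\ 0\le\sigma\le1,\ |\xi|\le\ell\big\}.$$

This set is path-connected and contains $\theta$. It also contains $(0,\frac a2I_d)$ whenever $|m|^2\le a\ell^2/2$.

For $h\in\mathcal H_n$, the polynomial $f_\theta(y)=h(m+\Lambda^{1/2}y,\frac a2I_d)$ has degree at most $n$ and satisfies

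$$U_\sigma f_\theta(\xi)=h(m+\sigma\Lambda^{1/2}\xi,\ \Sigma-\sigma^2\Lambda).$$

Lemma A.1 therefore gives

$$h\ge0\text{ on }P(\theta)\quad\Longrightarrow\quad\max_{P(\theta)}h\le K\,h(\theta),\qquad K=C_d\,n^{2d+4}e^{\ell^2/2}. \tag{5}$$

In the isotropic case we identify $\epsilon I_d$ with $\epsilon$. Then $h$ is a polynomial of total degree at most $n$ in $(m,\epsilon)$, and

$$P(m,\epsilon)=\big\{(u,v):\ v\ge a/2,\ |u-m|^2\le\ell^2(\epsilon-v)\big\}.$$

Now set $\ell^2=L/4$, with $N$ large enough that $\ell^2\ge4d$, and let $X=\bigcup_{\theta\in S}P(\theta)$. The set $X$ is compact and contains $S$. It is path-connected, since all the paraboloids contain $(0,a/2)$. Its variances lie in $[a/2,1]$, and its means have norm at most

$$\ell\big(\sqrt{a/2}+\sqrt{1-a/2}\big)\le\sqrt{L/2}.$$

**Comparison of neighboring components.** Let $h\in\mathcal H_n$ be nonnegative on $X$. By (5), there is $\theta=(m,\epsilon)\in S$ with $\max_Xh\le Kh(\theta)$. Fix $\tau>\tau_N$, and consider $\theta'=(m',\epsilon')\in S$ such that

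$$|m-m'|^2\le\ell^2(\epsilon'-\epsilon+\tau). \tag{6}$$

By the definition of $\tau_N$, these points have $p^*$-mass at least $N^{-1/4}$. Put

$$\theta(s)=\Big(m'+s(m-m'),\ \frac a2+s\Big(\epsilon-\frac a2\Big)\Big),\qquad s_0=\frac{\epsilon'-a/2}{\epsilon'-a/2+\tau}.$$

Then $\theta(1)=\theta$. For $0\le s\le s_0$, (6) yields

$$s^2|m-m'|^2\le s\ell^2(\epsilon'-\epsilon+\tau)\le\ell^2\Big(\epsilon'-\frac a2-s\Big(\epsilon-\frac a2\Big)\Big),$$

so $\theta(s)\in P(\theta')$. Apply (4) to $s\mapsto h(\theta(s))$, after mapping $[0,s_0]$ onto $[-1,1]$. Since $2/s_0-1\le1+4\tau/a$, we obtain

$$h(\theta)\le e^{3n\sqrt{\tau/a}}\max_{P(\theta')}h\le Ke^{3n\sqrt{\tau/a}}\,h(\theta').$$

Integrate over the points $\theta'$ satisfying (6), use $h\ge0$ on $S$, and let $\tau\downarrow\tau_N$. This gives

$$\max_Xh\le A\int h\,dp^*,\qquad A=K^2N^{1/4}e^{3n\sqrt{\tau_N/a}}.$$

**Choice of the degree.** Take

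$$n=\Big\lceil\frac1{12}\min\Big\{L\sqrt{a/\tau_N},\ N^{1/(20d+33)}\Big\}\Big\rceil.$$

The bound on the means gives $\tau_N\le1+2a\le3$. Hence $3n\sqrt{\tau_N/a}\le L/4+3\sqrt{3/a}$, and

$$A\dim\mathcal H_n\le C_{d,a}\,n^{5d+8}N^{3/4}.$$

Since $(5d+8)/(20d+33)<1/4$, this is at most $N$ for $N\ge N_0(d,a)$.

Proposition 2.1 now provides $\rho\in\mathcal C^N$ with parameters in $X$ and with the same moments as $\pi$ up to degree $n$. Lemma A.2 with $r^2=L/2$ gives

$$\mathrm{KL}(\rho|\pi)\le C_{d,a}\sqrt N\,e^{-an/8}.$$

Enlarging $N_0$ so that $C_{d,a}\le\sqrt N$ completes the proof. ∎

### A.2 Proof of Theorem 3.2: (i) implies (ii)

We may take $b$ to be the essential supremum of $\epsilon$. Fix $0<\eta\le a/8$, and let $p_N$ be $p^*$ conditioned on $\Omega_N=\{|m|^2\le\eta L\}$. Since $\pi\ge p^*(\Omega_N)\pi_{p_N}$,

$$D_N(\pi)\le D_N(\pi_{p_N})-\log p^*(\Omega_N).$$

By (i), the last term is $O(N^{-A})$ for every $A$.

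Next, $p_N(\epsilon\ge b-\eta)$ converges to a positive limit. The quantity $\tau_N$ associated with $p_N$ is therefore at most $\eta+16\eta$ for large $N$. Theorem 3.3 gives $D_N(\pi_{p_N})\le N^{1-c/\sqrt\eta}$ for large $N$, where $c$ depends only on $a$ and $b$. Since $\eta$ can be arbitrarily small, (ii) follows. ∎

### A.3 Auxiliary lemmas

**Lemma A.1.** *Let $f$ be a polynomial of degree at most $n$, where $n\ge1$, and let $\ell\ge2\sqrt d$. If $U_\sigma f(\xi)\ge0$ on $[0,1]\times B_\ell$, then on this set*

$$U_\sigma f(\xi)\le C_d\,n^{2d+4}e^{\ell^2/2}\int f\,d\gamma.$$

*Proof.* Put $\chi(\xi)=1-|\xi|^2/\ell^2$ and $I(\sigma)=\int_{B_\ell}\chi\,U_\sigma f\,d\gamma$. We have

$$\mathcal L\chi=\frac{2|\xi|^2-2d}{\ell^2}\ge-\frac\chi2.$$

For $g=U_\sigma f$, Green's formula gives

$$\int_{B_\ell}(\chi\mathcal Lg-g\mathcal L\chi)\,d\gamma=\frac2\ell\int_{\partial B_\ell}g\,\gamma\ge0.$$

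It follows that $\sigma I'(\sigma)=-\int_{B_\ell}\chi\mathcal Lg\,d\gamma\le I(\sigma)/2$. Thus $I(\sigma)/\sqrt\sigma$ is nonincreasing on $(0,1]$.

The function $I$ is a polynomial of degree at most $n$ and is nonnegative on $[0,1]$. Let $J=\max_{[0,1]}I$, so that $|I'|\le2n^2J$ on $[0,1]$ by (3). With $\sigma_1=1/(16n^4)$,

$$J\le\sigma_1^{-1/2}\max_{[0,\sigma_1]}I\le4n^2\big(I(0)+2n^2\sigma_1J\big)=4n^2I(0)+J/2.$$

Hence $J\le8n^2I(0)\le8n^2\int f\,d\gamma$.

Finally, fix $\sigma$ and let $\xi_*$ maximize $g=U_\sigma f$ on $B_\ell$. Consider the ball with center $(1-\frac1{4n^2})\xi_*$ and radius $\ell/(8n^2)$. On it, $|\xi|\le\ell(1-\frac1{8n^2})$, so $\chi\ge1/(8n^2)$. Its points are within $3\ell/(8n^2)$ of $\xi_*$, so $g\ge g(\xi_*)/2$ there by (3). Therefore

$$J\ge I(\sigma)\ge c_d\,n^{-2d-2}e^{-\ell^2/2}g(\xi_*).$$

Combining the two bounds on $J$ proves the lemma. ∎

**Lemma A.2.** *Let $0<a\le1$. Let $\rho,\pi$ be mixtures of Gaussians $\mathcal N(m,\Sigma)$ with $|m|\le r$ and $\frac a2I_d\preceq\Sigma\preceq I_d$. If their moments agree up to degree $n$, then $\mathrm{KL}(\rho|\pi)\le C_{d,a}\,e^{r^2-an/8}$.*

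*Proof.* Let $s=\sqrt{1-a/4}$. Define $\rho',\pi'$ by replacing each component $(m,\Sigma)$ with $(m/s,(\Sigma-\frac a4I_d)/s^2)$. Then $\rho/\gamma=U_s(\rho'/\gamma)$, and likewise for $\pi$. The new covariances lie between $\frac a4I_d$ and $I_d$.

In dimension one, for $0<v<2$,

$$\int\frac{\mathcal N(x;u,v)^2}{\gamma(x)}\,dx=\frac{e^{u^2/(2-v)}}{\sqrt{v(2-v)}}.$$

Diagonalize each covariance, and use $s^2\ge3/4$ and the convexity of the norm. This shows that $\rho'/\gamma$ and $\pi'/\gamma$ have $L^2(\gamma)$-norm at most $(4/a)^{d/4}e^{2r^2/3}$. The function $(\rho-\pi)/\gamma$ has no Hermite component of degree at most $n$, so

$$\Big\|\frac{\rho-\pi}\gamma\Big\|_{L^2(\gamma)}\le s^n\Big\|\frac{\rho'-\pi'}\gamma\Big\|_{L^2(\gamma)}\le C_{d,a}\,e^{2r^2/3-an/8}.$$

For $t\ge0$ we have $t\log t-t+1\le|t-1|(1+\log_+t)$. Also, $\log_+(\rho/\pi)(x)\le C_{d,a}+(|x|+r)^2/a$. By Cauchy–Schwarz,

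$$\mathrm{KL}(\rho|\pi)\le\int|\rho-\pi|\Big(1+\log_+\frac\rho\pi\Big)\le C_{d,a}(1+r^2)\,e^{2r^2/3-an/8}.$$

The claim follows from $1+r^2\le3e^{r^2/3}$. ∎

## B Worst-case rates

Since $D_N^{\rm full}\le D_N$, we prove upper bounds for $D_N$ and lower bounds for $D_N^{\rm full}$. Projection on the first coordinate does not increase KL. It also maps a uniform mixture with full covariances into the one-dimensional family $\mathcal C^N$. Each univariate target below is the first marginal of an isotropic target in the corresponding $d$-dimensional class. It therefore suffices to prove the lower bounds for $d=1$.

### B.1 Proof of the upper bounds in Theorem 4.1

Let $\Theta=B_R\times[1,\kappa]$ and $\pi=\pi_p$ with $p(\Theta)=1$. Fix $q\in(1,2]$ such that $q(\kappa-1)<\kappa$. Every $k_\theta$ with $\theta\in\Theta$ is bounded below by $g(x)=c\,e^{-(|x|+R)^2/2}$. Define the norm

$$\|u\|=\Big(\int|u|^qg^{1-q}\Big)^{1/q}.$$

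Since $t\log t-t+1\le C_q|t-1|^q$ for $t\ge0$, we have $\mathrm{KL}(\rho|\pi)\le C_q\|\rho-\pi\|^q$.

Uniformly on $\Theta$, the derivatives of order $s$ of $\theta\mapsto k_\theta(x)$ are bounded by

$$C_s(1+|x|)^{2s}e^{-(|x|-R)_+^2/(2\kappa)}.$$

This function has finite norm because $q/\kappa>q-1$.

Fix an integer $s\ge1$, and partition $\Theta$ into $O(J^{d+1})$ cells of diameter at most $1/J$. By Carathéodory's theorem, the restriction of $p$ to each cell can be replaced by a positive measure on its closure with at most $C_{s,d}$ atoms and the same moments of degree less than $s$. Taylor's formula shows that the resulting probability measure $p'$ satisfies $\|\pi_{p'}-\pi_p\|\le C_sJ^{-s}$.

Round the weights of $p'$ to nonnegative multiples of $1/N$, keeping their sum equal to one and changing each by at most $1/N$. This gives $\rho\in\mathcal C^N$ with

$$\|\rho-\pi\|\le C_s\big(J^{-s}+J^{d+1}/N\big),$$

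uniformly in $p$. The choice $J=N^{1/(s+d+1)}$ yields $\mathcal E_N\le C_{s,q}N^{-qs/(s+d+1)}$. Since $s$ and $q$ are arbitrary, we obtain the upper bound in (a) and the first assertion of (b).

Now let $\kappa\le2$ and $\delta_N=\kappa-1+R^2/L$. Every $p$ in the class has $\tau_N\le16\delta_N$. Moreover, $L/\sqrt{\delta_N}=O(L^{3/2})$. For large $N$, Theorem 3.3 thus gives

$$\log(1/\mathcal E_N)\ge\frac{L}{800\sqrt{\delta_N}}-L.$$

We have just shown that $\log(1/\mathcal E_N)\ge L$ for large $N$. Averaging the two inequalities gives the left inequality in (b), with $c=1/1600$. ∎

### B.2 Proof of the lower bound in Theorem 4.1(a)

We use the estimate $\bar\Phi(\sqrt{2L}\,y)=N^{-y^2+o(1)}$, which is uniform for $y$ in bounded subsets of $[0,\infty)$.

Fix $\beta,t>0$ and put

$$\pi=(1-w)\mathcal N(0,1)+w\mathcal N(0,\kappa),\qquad w=N^{-1-\beta},\qquad\alpha_0=t+\sqrt{\frac{1+\beta}{\kappa-1}}.$$

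For $i\in\{-1,0,1\}$, let $x_i=\sqrt{2\kappa L}\,(\alpha_0+it)$ and $\bar\pi_i=\pi((x_i,\infty))$. Since $(\kappa-1)(\alpha_0+it)^2\ge1+\beta$,

$$\bar\pi_i=N^{-1-\beta-(\alpha_0+it)^2+o(1)}. \tag{7}$$

We claim that $D_N(\pi)\ge\bar\pi_1/4$ for large $N$. Letting $\beta,t\downarrow0$ then gives the exponent $\kappa/(\kappa-1)$.

Suppose that $\rho\in\mathcal C^N$ has $\mathrm{KL}(\rho|\pi)\le\bar\pi_1/4$. For every event $\Omega$, we have $(\sqrt{\rho(\Omega)}-\sqrt{\pi(\Omega)})^2\le\mathrm{KL}(\rho|\pi)$. Hence

$$\bar\pi_i/4\le\rho((x_i,\infty))\le3\bar\pi_i. \tag{8}$$

Component $j$ of $\rho$ gives $(x_i,\infty)$ the mass

$$T_{j,i}=\bar\Phi\big(\sqrt{2L}(\alpha_j+iv_j)\big),\qquad\alpha_j=\frac{x_0-m_j}{\sqrt{2L\epsilon_j}},\quad v_j=t\sqrt{\kappa/\epsilon_j}.$$

Let $\mathcal J=\{j:T_{j,0}\ge\bar\pi_0/8\}$. By (8), $N^{-1}\sum_{j\in\mathcal J}T_{j,0}\ge\bar\pi_0/8$. Each $j\in\mathcal J$ satisfies $\bar\pi_0/8\le T_{j,0}\le3N\bar\pi_0$. For large $N$, (7) then implies

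$$\alpha_j=\sqrt{\alpha_0^2+u_j}\qquad\text{with }u_j\in[\beta/2,\,2+\beta].$$

For $u>0$, the function $y\mapsto\sqrt{u+y^2}$ is strictly convex. By compactness, there is $c\in(0,\beta/2)$ such that

$$\sum_{i=\pm1}\sqrt{u+(\alpha_0+it)^2-c}\ \ge\ 2\sqrt{u+\alpha_0^2}\qquad\text{for all }u\in[\beta/2,\,2+\beta].$$

At $u=u_j$, the right side equals $\sum_{i=\pm1}(\alpha_j+iv_j)$. So each $j\in\mathcal J$ has a sign $i$ with

$$\alpha_j+iv_j\le\sqrt{u_j+(\alpha_0+it)^2-c}.$$

For this sign, uniformly in $j\in\mathcal J$,

$$\frac{T_{j,i}}{\bar\pi_i}\ge N^{1+\beta-u_j+c-o(1)}\ge N^{c/2}\,\frac{T_{j,0}}{\bar\pi_0}.$$

Summing over $\mathcal J$, dividing by $N$ and using (8) gives $6\ge N^{c/2}/8$. This fails for large $N$, which proves the claim. ∎

### B.3 Proof of the lower bound in Theorem 4.1(b)

For $\theta=(m,\epsilon)\in\mathbb R\times(0,\infty)$ and a mixture $\nu=\pi_p$, define

$$\psi_\theta(z)=zm+\tfrac12z^2(\epsilon-1),\qquad Q_\theta(W)=\max_{x\in[-W,W]}\psi_\theta(x),$$

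$$G_\nu(z)=e^{-z^2/2}\int e^{zt}\,d\nu(t)=\int e^{\psi_\theta(z)}\,dp(\theta).$$

Since $Q_\theta(W)=\max_{0\le x\le W}\big(x|m|+x^2(\epsilon-1)/2\big)$, we have

$$Q_\theta(\lambda W)\le\lambda^2Q_\theta(W)\qquad\text{for }\lambda\ge1. \tag{9}$$

**Proposition B.1.** *Let $Z>0$ and $M\ge\log(3N)$. Let $\pi$ be a univariate Gaussian mixture whose components all satisfy $Q_\theta(Z)\le M$. Suppose that $G_\pi\le2$ on $[-Z,Z]$ and $G_\pi(2Z)\ge(3N)^5$. Then*

$$D_N(\pi)\ge e^{-400(Z\sqrt M+M)}.$$

*Proof.* Let $\rho\in\mathcal C^N$ have parameters $\theta_1,\dots,\theta_N$. Let $Z_*$ be the largest number in $(0,Z]$ such that $\max_jQ_{\theta_j}(Z_*)\le\log(3N)$.

If $Z_*<Z$, equality holds by continuity, so $G_\rho(x)\ge3$ for some $|x|\le Z_*$. If $Z_*=Z$, then $G_\rho(2Z)\le(3N)^4$ by (9). In both cases, $|G_\rho-G_\pi|\ge1$ somewhere on $[-2Z_*,2Z_*]$.

By (9), all components of $\rho$ and $\pi$ satisfy $Q_\theta(4Z_*)\le16M$. Lemma B.2 below gives $\|\rho-\pi\|_1\ge e^{-192(Z\sqrt M+M)}$. Pinsker's inequality concludes the proof. ∎

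To apply the proposition, take $M=5\log(3N)$ and

$$\pi=(1-e^{-M})\mathcal N(0,1)+e^{-M}\mathcal N(R,\kappa).$$

Let $Z>0$ solve $ZR+Z^2(\kappa-1)/2=M$. Then both components satisfy $Q_\theta(Z)\le M$, and $G_\pi\le2$ on $[-Z,Z]$. Also, $G_\pi(2Z)\ge e^{-M}e^{2M}=(3N)^5$.

For large $N$ we have $\delta_N\le2$ and $Z^2\delta_N\le2M+M^2/L\le CL$. Thus $Z\sqrt M+M\le CL/\sqrt{\delta_N}$ with a universal $C$. This is the right inequality in (b). ∎

It remains to prove the lemma.

**Lemma B.2.** *Let $W>0$, $M\ge1$ and $H=\max(W\sqrt M,M)$. Let $\rho,\pi$ be univariate Gaussian mixtures whose components all satisfy $Q_\theta(W)\le M$. If $\|\rho-\pi\|_1\le e^{-12H}$, then $|G_\rho-G_\pi|<1$ on $[-W/2,W/2]$.*

*Proof.* By (9), both mixtures have all exponential moments, so $F=G_\rho-G_\pi$ is entire. For $z=x+\mathrm iy$ with $|z|\le W$, Cauchy–Schwarz and (9) give

$$|F(z)|\le e^{|z|^2/2}\|\rho-\pi\|_1^{1/2}\big(G_\rho(2x)+G_\pi(2x)\big)^{1/2}\le\sqrt2\,e^{|z|^2/2+2M-6H}.$$

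Put $T=\sqrt{H/M}\ge1$, so that $W^2/T^2\le H$. Then

$$|F(z)|\le2e^{-3H}<1\qquad\text{for }|z|\le W/T. \tag{10}$$

Consider the sector $\Gamma=\{v:|v|\le T,\ |\mathrm{Im}\,v|\le\mathrm{Re}\,v\}$. Fix a sign and set $z=\pm W/(1+v)=x+\mathrm iy$. For $v\in\Gamma$ we have $|z|\le W$ and

$$1\le\lambda:=\frac{x^2}{x^2-y^2}\le\frac{(1+\mathrm{Re}\,v)^2}{1+2\,\mathrm{Re}\,v}\le1+\mathrm{Re}\,v.$$

Every component satisfies $\mathrm{Re}\,\psi_\theta(z)=\lambda\psi_\theta(x/\lambda)\le\lambda M$. Hence $|F(z)|\le2e^{M(1+\mathrm{Re}\,v)}$.

Now define the holomorphic function

$$g(v)=F\Big(\frac{\pm W}{1+v}\Big)\exp\big(3Mv^2-M(1+v)\big).$$

On the two straight sides of $\Gamma$, $\mathrm{Re}(v^2)=0$, so $|g|\le2$. On the arc, (10) gives $|g|\le2e^{-3H+3MT^2}=2$. By the maximum principle, $|g|\le2$ on $\Gamma$.

For real $v\in[1,T]$, it follows that $|F(z)|\le2e^{M(1+v-3v^2)}\le2/e<1$. The remaining points of $[-W/2,W/2]$ are covered by (10). ∎

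### B.4 Proof of Proposition 3.4

Write $V=(1+E)^{-2\alpha}$, so that $\epsilon=2-V$. The constraint defining $\tau_N$ is strongest at $\epsilon=2$, where it reads $\mathbb P(V\le\tau)\ge N^{-1/4}$. Hence $\tau_N=(1+L/4)^{-2\alpha}$, and Theorem 3.3 gives the upper bound.

For the lower bound, let $\varphi(s)=-\log\mathbb Ee^{-sV}$ and $\vartheta=1/(1+2\alpha)$. The function $\varphi$ is continuous, increasing and concave, with $\varphi(0)=0$. We have

$$\mathbb Ee^{-sV}=e\int_1^\infty e^{-u-su^{-2\alpha}}\,du.$$

The substitution $u=s^\vartheta y$ and Laplace's method give $\varphi(s)\sim s^\vartheta\min_{y>0}(y+y^{-2\alpha})$ as $s\to\infty$.

Set $M=6\log(3N)/(4-4^\vartheta)$ and choose $s$ with $\varphi(s)=M$. Then $s\asymp L^{1+2\alpha}$ and $v:=2-M/s\to2$. Dilate the target by $v^{-1/2}$, which leaves $D_N$ unchanged, and put $Z=\sqrt{2vs}$. After the dilation, for real $\lambda$,

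$$\psi_\theta(\lambda Z)=\lambda^2(M-sV),\qquad\log G_\pi(\lambda Z)=\lambda^2M-\varphi(\lambda^2s).$$

The first identity gives $Q_\theta(Z)\le M$. By concavity, the second expression is nonpositive for $|\lambda|\le1$. At $\lambda=2$ it equals $(4-4^\vartheta+o(1))M$, which exceeds $5\log(3N)$ for large $N$. Proposition B.1 applies, and $Z\sqrt M+M=O(L^{1+\alpha})$. ∎

## C Finite mixtures and unbounded means

Both lower bounds in this appendix use Lemma C.1, proved in Appendix C.3, and the following observation.

**Localization of the components.** Suppose $N$ is large, $\rho\in\mathcal C^N$, and $\rho(\Omega)\le2N^{-2}$. Then each component gives $\Omega$ mass at most $2/N$. Consequently,

$$\Omega=\{|x|>r\}\ \Longrightarrow\ |m_j|\le r,\qquad\quad\Omega\supseteq\{|x\cdot u|>r\},\ |u|=1\ \Longrightarrow\ \epsilon_j\le r^2/L. \tag{11}$$

Indeed, a component violating the first conclusion gives $\Omega$ mass at least $1/2$. One violating the second gives it mass at least $\bar\Phi(\sqrt L)=N^{-1/2+o(1)}$.

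For orthonormal vectors $e,e'$, we write

$$\Psi_\nu(\zeta)=\int\exp\big(\zeta(x\cdot e+\mathrm i\,x\cdot e')\big)\,d\nu(x),\qquad\mathsf M(r)=\max_{|\zeta|\le r}|\Psi_\pi(\zeta)|.$$

### C.1 Proof of Theorem 4.2

**Parts (a) and (b).** After a dilation, $aI_d\preceq\Sigma_i\preceq I_d$ for some $a>0$. Use the paraboloids of Appendix A.1 with the constant $\ell^2=\max\{4d,\ 2\max_i|m_i|^2/a\}$. Then $X=\bigcup_iP(m_i,\Sigma_i)$ is compact and path-connected. By (5), every $h\in\mathcal H_n$ that is nonnegative on $X$ satisfies

$$\max_Xh\le\frac{K}{\min_iw_i}\sum_iw_ih(m_i,\Sigma_i).$$

Proposition 2.1 therefore matches all moments up to degree $n$ as soon as $N\ge Cn^{3d+4}$. Taking the largest such $n$ and applying Lemma A.2 proves (a). If all $\Sigma_i$ are isotropic, so are all covariances in $X$, which proves (b).

**Upper bound in (c).** The Gaussian $\mathcal N(m_i,\Sigma_i)$ is the mixture of $\mathcal N(m,aI_d)$ over $m\sim\mathcal N(m_i,\Sigma_i-aI_d)$. A Gaussian integral shows that its squared constant in (1) is $\det(\Sigma_i/a)$. Since $\pi\ge w_i\mathcal N(m_i,\Sigma_i)$, we get $C_\pi^2\le\sum_i\det(\Sigma_i/a)$, and (2) applies.

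**Lower bound in (c).** Let $e,e'$ be orthonormal eigenvectors of some $\Sigma_i$ with different eigenvalues. Then

$$\Psi_\pi(\zeta)=\sum_iw_i\exp(u_i\zeta+v_i\zeta^2),\qquad v_i=\tfrac12(e+\mathrm ie')^\top\Sigma_i(e+\mathrm ie'),$$

where $u_i\in\mathbb C$ and the $v_i$ are not all zero. Merge the terms with equal pairs $(u_i,v_i)$. Their weights stay positive.

Choose a unit complex number $\omega$ such that $\max_i\mathrm{Re}(v_i\omega^2)>0$ and the pairs $(\mathrm{Re}(v_i\omega^2),\mathrm{Re}(u_i\omega))$ are distinct. This is possible because the first condition holds on an open arc and the second excludes finitely many points. Along $\zeta=r\omega$, the term with the lexicographically largest pair dominates all the others. Hence $\mathsf M(r)\ge\exp(cr^2)$ for large $r$.

Let $C_0$ be the constant of Lemma C.1, and take $r=t\sqrt L$ with $t=2C_0/c$. For large $N$, either $D_N(\pi)\ge N^{-4}$ or

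$$D_N(\pi)^{1/4}N^{C_0(t^2+1)}\ge N^{2C_0t}-N^{C_0t}\ge1.$$

In both cases $D_N(\pi)\ge N^{-C}$. ∎

### C.2 Proof of Theorem 3.2: (ii) implies (i)

Both properties are invariant under translations. We may thus assume that $m\cdot e'=0$ almost surely, for a unit vector $e'$. The case $d=1$ is trivial, so let $d\ge2$.

We first show that $\pi$ is subgaussian. By (ii) and Pinsker's inequality, for large $N$ there is $\rho\in\mathcal C^N$ with $\|\rho-\pi\|_1\le N^{-5}$. Let $r_N$ be the smallest $r$ such that $\pi(|x|>r)\le N^{-2}$. Since $\epsilon\le b$ and $m\cdot e'=0$, we also have $\pi(|x\cdot e'|>C\sqrt L)\le N^{-2}$.

By (11), the components of $\rho$ satisfy $|m_j|\le r_N$ and $\epsilon_j\le C^2$. For a larger constant $C'$, it follows that

$$\pi\big(|x|>r_N+C'\sqrt L\big)\le2N^{-5}\le N^{-4}.$$

Thus $r_{N^2}\le r_N+C'\sqrt{\log N}$. Iterating along $N_1,N_1^2,N_1^4,\dots$ for a fixed large $N_1$, and using monotonicity, gives $r_N=O(\sqrt{\log N})$. Hence $\int\exp(c|x|^2)\,d\pi<\infty$ for some $c>0$.

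Now fix a unit vector $e\perp e'$ and $t>0$. By (ii) and Lemma C.1, $\mathsf M(r)\le\exp(C_0r^2/t)+1$ at $r=t\sqrt{\log N}$, for all large $N$. The ratio of consecutive radii tends to one and $\mathsf M$ is nondecreasing. Since $t$ is arbitrary, $\log\mathsf M(r)=o(r^2)$.

Here $\Psi_\pi(\zeta)=\int\exp(\zeta\,m\cdot e)\,dp^*$. Chernoff's bound therefore gives, for every $\lambda>0$ and all large $s$,

$$p^*(|m\cdot e|>s)\le2\exp(-2\lambda s^2)\,\mathsf M(2\lambda s)\le\exp(-\lambda s^2).$$

Applying this to an orthonormal basis of the hyperplane proves (i). ∎

### C.3 Auxiliary lemma

**Lemma C.1.** *Suppose that $\int\exp(c|x|^2)\,d\pi<\infty$ for some $c>0$. There is $C_0$ such that, for all large $N$ with $D_N(\pi)<N^{-4}$ and all $r>0$,*

$$\mathsf M(r)\le\exp\big(C_0r\sqrt L\big)+D_N(\pi)^{1/4}\exp\big(C_0(r^2+L)\big).$$

*Proof.* Let $\rho\in\mathcal C^N$ satisfy $\mathrm{KL}(\rho|\pi)\le N^{-4}$. Choose $C$ such that $\pi(|x|>C\sqrt L)\le N^{-2}$. By Pinsker's inequality, $\rho$ gives the same event mass at most $2N^{-2}$. Then (11) gives $|m_j|\le C\sqrt L$ and $\epsilon_j\le C^2$.

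Since $(e+\mathrm ie')^\top(e+\mathrm ie')=0$, the variances do not appear in

$$\Psi_\rho(\zeta)=\frac1N\sum_{j=1}^N\exp\big(\zeta(m_j\cdot e+\mathrm i\,m_j\cdot e')\big).$$

Thus $|\Psi_\rho(\zeta)|\le\exp(Cr\sqrt L)$ for $|\zeta|\le r$. For the same $\zeta$, the Cauchy–Schwarz and Pinsker inequalities give

$$|\Psi_\pi(\zeta)-\Psi_\rho(\zeta)|\le\|\rho-\pi\|_1^{1/2}\Big(\int\exp(2r|x|)\,d(\rho+\pi)\Big)^{1/2}\le\mathrm{KL}(\rho|\pi)^{1/4}\exp\big(C_0(r^2+L)\big)$$

for a suitable $C_0\ge C$. Taking the infimum over $\rho$ completes the proof. ∎
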